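\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[hidelinks]{hyperref}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\Orb}{\mathcal{O}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\NOW}{\mathit{now}}
\newcommand{\ite}{\mathit{ite}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\GL}{\mathrm{GL}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\ind}{ind}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\spn}{span}

\begin{document}

\title{Perfect Symbolic Monitoring of Linear Specifications under
Interval Readings:\\ A Decidable Memory Dichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Decidable Memory Dichotomy for Perfect Symbolic Monitoring}
\institute{}
\maketitle

\begin{abstract}
A symbolic monitor is perfect if it can deduce everything about the current
instant that follows from the uncertain observations made so far. Perfect
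monitors with constant memory are known for Booleans, for linear equations
and for some syntactic fragments with noise, but they need not exist once
linear arithmetic meets interval readings. This paper determines exactly when
they do. We consider past-time linear Lola specifications with rational
coefficients and without conditionals, in which all inputs and any chosen
outputs are read as arbitrary closed intervals. Assumptions may be linear
equations or strictly satisfiable bounds on the streams that are read. We
prove that every such specification either has a perfect monitor with
constant memory, or forces every perfect monitor to use memory linear in the
trace length in the worst case. Here a real number counts as one unit of
memory. The two cases are separated by the finiteness of a set of subspaces,
which we show to be decidable. As applications, we obtain perfect
constant-memory monitors for all flow networks and we classify the families
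of linear forms that always admit such monitors. With conditionals, both the
gap and decidability fail.
\end{abstract}

\section{Introduction}

This paper is about the memory that a runtime monitor needs in order to lose
no precision when its observations are imprecise. We work in stream runtime
verification, where a Lola specification~\cite{lola} defines output streams
from input streams by equations. Kallwies, Leucker and S\'anchez~\cite{kls}
monitor such specifications symbolically: equations, readings and assumptions
become constraints, and the accumulated constraints are \emph{pruned} after
each instant. Their main theorem turns a perfect pruning strategy of constant
size into a perfect constant-memory monitor. They give such strategies for
Booleans and for linear equations. Interval readings need inequalities, and
for these they give a counterexample and a strategy that is only sound.
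However, a counterexample for a theory does not settle the fate of a given
specification.

\begin{example}\label{ex:buffers}
Data enters a buffer at rate $\mathit{in}$, moves to a second buffer at rate
$\mathit{mv}$ and leaves at rate $\mathit{out}$. The buffer levels are
\begin{align*}
q_1 &:= q_1[-1|0]+\mathit{in}[\NOW]-\mathit{mv}[\NOW],\\
q_2 &:= q_2[-1|0]+\mathit{mv}[\NOW]-\mathit{out}[\NOW].
\end{align*}
All five streams have noisy sensors, and we assume $0\le q_1,q_2\le100$.
Every instant brings new unknowns, and every reading of a level constrains the
unknowns of the whole past. Still, this specification has a perfect
constant-memory monitor. Now let the second buffer leak, by replacing
$q_2[-1|0]$ with $\frac12q_2[-1|0]$. Then every perfect monitor must store
$\Omega(t)$ numbers at time $t$ on some trace. \qed
\end{example}

We show that, for linear specifications as defined in
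Section~\ref{sec:prelim}, these are the only two behaviors and that an
algorithm tells them apart. The criterion comes from a simpler problem. If
every reading is either exact or missing and bounds are ignored, the
uncertainty about the current values is a linear subspace. Constant memory
suffices for \emph{all interval readings} precisely when only finitely many
subspaces arise in this way.

Sufficiency is the easy direction. For necessity, the difficulty is that the
infinitely many subspaces come from different traces, each of which is cheap
to monitor. We have to build a single trace that keeps adding information at a
constant rate without erasing what was added before.

\paragraph{Related Work.}
The closest work is~\cite{kls}. Its journal version~\cite{journal}, of which
we could consult only part of the abstract, also aims at fragments with
constant memory. Finkbeiner, Fr\"anzle, Kohn and Kr\"oger~\cite{rlola} model
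noise by slack variables and obtain exact constant-memory monitors for a
syntactic fragment by merging collinear variables. Their condition is a
sufficient one. Their fragment and our class are incomparable, since they
allow conditionals and unknown calibration constants, while we allow arbitrary
linear recursion, assumptions and readings of outputs. For other
specifications, \cite{corners,predictive} bound the memory by
over-approximation.

In control theory, exact propagation of the set of possible states goes back
to Witsenhausen~\cite{wits}, and projection followed by removal of redundant
inequalities is a standard method. Hill, Luo and Schwerdtfeger~\cite{hill}
study the growth of these polytopes experimentally, for fixed noise widths.
Closure of octagons under projection is well known~\cite{mine}. We know of no
earlier characterization, gap theorem or decision procedure for the memory of
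perfect monitors of linear specifications.

Our proofs borrow several ideas. Lemma~\ref{lem:witness} and the resulting
decision procedure adapt to linear relations the Burnside-type arguments for
matrix semigroups of~\cite{mz,ms}. See~\cite{bs} for a similar use of Zariski
closures and~\cite{glsw} for recent results on quotients of such semigroups.
Counting real parameters gives lower bounds for generic polygons
in~\cite{frt}, and shortening a path by pivoting is a standard device of
matroid theory~\cite{truemper}.

\medskip
Our contributions are:
(1)~a necessary and sufficient condition for perfect constant-memory
monitoring of a linear specification under interval readings;
(2)~a tight linear lower bound whenever the condition fails, valid even for
monitors that store nonlinear or quantified formulas;
(3)~a decision procedure for the condition;
(4)~applications to flow networks and to families of linear forms, and
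examples showing that the gap and decidability are lost with conditionals.
Proofs omitted from the main text are given in the appendix.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Syntax.}
For a stream $s$, the term $s[\NOW]$ is its current value, and $s[-1|c]$ is
its previous value, with default $c$ at time $0$. Longer past offsets are
expressed with auxiliary streams.

\begin{definition}[Linear specification]\label{def:spec}
A \emph{linear specification} has $m\ge1$ real streams, divided into inputs
and outputs, and consists of:
\begin{itemize}
\item for each output, a defining affine expression with rational
coefficients in terms $s[\NOW]$ and $s[-1|c]$, without cyclic dependencies
through $\NOW$;
\item a set $Y$ of \emph{sensed} streams that contains all inputs;
\item finitely many assumptions, each of which is a rational affine equation
in such terms, or a \emph{bound} $y[\NOW]\le c$ or $y[\NOW]\ge c$ with
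$y\in Y$.
\end{itemize}
We require that some infinite evaluation of the streams satisfies all
equations, and satisfies all bounds strictly.
\end{definition}

A temporal assumption such as $x[\NOW]-x[-1|0]\le1$ is expressed by making its
left-hand side a sensed output.

\paragraph{Semantics.}
Let $\vx^t\in\Real^m$ collect the stream values at time $t$, and put
$\vx^{-1}=0$. The definitions and the equational assumptions take the form
\begin{equation}\label{eq:run}
P\vx^{t-1}+Q\vx^t=\mathbf{e}^t\qquad(t\ge0)
\end{equation}
with fixed rational matrices $P,Q$. The defaults are absorbed in
$\mathbf{e}^0$. A \emph{run} is a finite or infinite solution
of~\eqref{eq:run}. It is \emph{homogeneous} if it solves the equations with
right-hand side $0$ instead.

A \emph{reading} gives a nonempty closed interval for each sensed stream. A
point is an exact value, and $\Real$ is a missing value. Given readings at
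times $0,\dots,t$, the \emph{knowledge set} $K_t\subseteq\Real^m$ consists of
the last vectors of the runs $\vx^0,\dots,\vx^t$ that respect the readings and
the bounds.

\paragraph{Monitors.}
At time $t$ a symbolic monitor stores a finite set $M^t$ of constraints over
$\vx^t$ and auxiliary variables. This set \emph{describes} the values of
$\vx^t$ that extend to a solution. The monitor is \emph{perfect} if $M^t$
always describes $K_t$. This is the notion of~\cite{kls}, which asks that
$M^t$ and the unpruned history entail the same predicates on $\vx^t$: consider
the predicates $\vx^t\ne p$ for $p\in\Real^m$. As in~\cite{kls}, the memory
$|M^t|$ is the number of occurrences of variables and constants.

The monitors that we construct compute $M^t$ from $M^{t-1}$ and the new
reading. Our lower bounds allow much more. There, $M^t$ may be any function of
the past readings, and it may contain Boolean variables and first-order
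formulas over $(\Real,+,\cdot,\le)$ with arbitrary real constants.

Boolean verdicts such as $\mathit{ok}:=q_1[\NOW]\le15$ can be added freely, as
long as they are computed from current values, are not read, and occur in no
offset, assumption or real definition. The monitor keeps their current
defining equations, which costs constant memory. Lower bounds are unaffected,
because a description that includes the verdicts also describes $K_t$.

\section{A Criterion for Perfect Monitoring}

\subsection{The Orbit of a Specification}

A \emph{letter} is a set $a\subseteq Y$. It stands for an instant at which the
streams in $a$ are read as exactly $0$ and all others are missing. Its effect
on homogeneous runs is the linear relation
\[
R_a=\{(\vx,\vx')\mid P\vx+Q\vx'=0\text{ and }\vx'_y=0\text{ for all }y\in a\}.
\]
For a word $w$, let $R_w$ be the composition of the relations of its letters
from left to right. For $X\subseteq\Real^m$, let $X\cdot w$ be the image of
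$X$ under $R_w$. We write $0$ for the zero subspace.

\begin{definition}[Orbit]
The \emph{orbit} of a linear specification is the set of subspaces
$\Orb=\{0\cdot w\mid w\text{ a word}\}$. We write $\Orb_t$ for the part
obtained from words of length $t+1$.
\end{definition}

\begin{example}\label{ex:noise}
The counterexample of~\cite{kls} is built on a sensed input $i$ and
\[
x:=x[-1|0]+i[\NOW],\qquad y:=2\,y[-1|0]+i[\NOW].
\]
One missing value followed by $k$ exact ones leaves the line through $(1,2^k)$
in the $(x,y)$-plane, so the orbit is infinite. In the leaking variant of
Example~\ref{ex:buffers}, one missing value of $\mathit{mv}$, with all other
inputs exact and the levels missing, leaves in the same way the line through
$(-1,2^{-k})$. \qed
\end{example}

\begin{theorem}[Dichotomy]\label{th:main}
Consider a linear specification with $m$ streams and orbit $\Orb$.
\begin{enumerate}
\item If $\Orb$ is finite, there is a perfect monitor with
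$|M^t|\le(2m+1)(m+2|\Orb|)$ for all readings and all $t$.
\item If $\Orb$ is infinite, there are $\gamma>0$ and $t_0$ such that, for
every perfect monitor and every $t\ge t_0$, some readings with
$K_t\ne\emptyset$ force $|M^t|\ge\gamma t$.
\item It is decidable which of the two cases holds.
\end{enumerate}
\end{theorem}

The monitor that never prunes is perfect and has size $O(t)$, so the second
bound is tight. The next three subsections establish the three parts.

\subsection{Pruning to Facets}

The \emph{facet monitor} adds the new equations, bounds and readings to its
constraints. It then eliminates $\vx^{t-1}$ by Fourier--Motzkin elimination,
and keeps independent equations for the affine hull and one inequality per
facet. If the constraints are unsatisfiable, it keeps $0=1$. This monitor is
perfect by induction on $t$, and the orbit controls its size.

\begin{proposition}\label{prop:facets}
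At time $t$ the facet monitor stores at most $m$ equations and $2|\Orb_t|$
inequalities. This also holds if $P$, $Q$ and $Y$ are arbitrary and vary with
time, with $\Orb_t$ formed from the letters and relations of the instants
$0,\dots,t$.
\end{proposition}

Each constraint has size at most $2m+1$, which gives
Theorem~\ref{th:main}(1). The proposition also contains the result
of~\cite{kls} for linear algebra. There, exact readings can be treated as
equations and $Y$ is empty, so $|\Orb_t|=1$.

\subsection{Deciding Finiteness}

An infinite orbit could conceivably need ever more complicated words. The next
lemma says that repeating a single word is enough. Put $N=(2\cdot16^m)!$.

\begin{lemma}\label{lem:witness}
For words $u,w$, the set $\{0\cdot uw^k\mid k\ge0\}$ is infinite if and only
if $0\cdot uw^m\ne0\cdot uw^{m(N+1)}$. The orbit is infinite if and only if
such words exist.
\end{lemma}

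Images of rational subspaces under $R_a$ are computable by Gaussian
elimination. We run two searches in parallel. One starts from the zero
subspace and applies letters until no new subspace appears. The other
enumerates pairs $u,w$ and tests the condition of the lemma. Exactly one of
them halts, which gives Theorem~\ref{th:main}(3).

\subsection{The Linear Lower Bound}

Counting facets does not give a linear lower bound, because auxiliary
variables can compress a description.

\begin{example}
Take Example~\ref{ex:noise} with $0\le i\le1$ and all readings missing. The
possible pairs $(x,y)$ form a polygon with $\Theta(t)$ edges, from
which~\cite{kls} infers that linear size is needed. Yet the lower boundary of
this polygon is $y=2^k(1+s)-1$ at $x=k+s$, for integer $k$ and $s\in[0,1]$.
Write $k$ with $O(\log t)$ Boolean variables, the $j$-th of which selects a
multiplication by the constant $2^{2^j}$. The upper boundary follows by
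central symmetry. So the polygon has a description of size $O(\log t)$. \qed
\end{example}

We therefore count independent real parameters.

\begin{lemma}\label{lem:param}
Let $\Omega\subseteq\Real^k$ be a nonempty open box. Let $K(r)$,
$r\in\Omega$, be pairwise distinct sets such that
$\{(r,\vx)\mid r\in\Omega,\ \vx\in K(r)\}$ is semialgebraic. Then for some
$r$, every description of $K(r)$ contains at least $k$ constants.
\end{lemma}

\begin{example}\label{ex:two}
There are two simple ways of writing parameters into a knowledge set. The
first adds \emph{noise}. In Example~\ref{ex:noise}, the readings
$|i^s|\le r_s$ give the Minkowski sum $\sum_s[-r_s,r_s]\,(1,2^{t-s})$ in the
$(x,y)$-plane. Its edge lengths determine all $r_s$.

The second makes \emph{cuts}. Let $u,v$ be inputs, sense all streams, and let
\[
x:=x[-1|0]+u[\NOW],\quad y:=2\,y[-1|0]+v[\NOW],\quad d:=x[\NOW]-y[\NOW].
\]
Input noise alone only produces rectangles in the $(x,y)$-plane. But after one
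instant with all values missing, the readings $u^s=v^s=0$ and $|d^s|\le r_s$
give the intersection of the strips $|x-2^{s-t}y|\le r_s$. For suitable widths
no strip is redundant. \qed
\end{example}

The core of the paper is the proof that an infinite orbit always makes one of
these two mechanisms available, on a suitable quotient of a subspace of
$\Real^m$. This yields the following lemma.

\begin{lemma}\label{lem:pump}
If $\Orb$ is infinite, there are positive integers $n_0,n_1$ with the
following property. For all $k\ge1$ and $t\ge n_0+n_1k$, there are a nonempty
open box $\Omega\subseteq\Real^k$ and readings up to time $t$, with endpoints
affine in $r\in\Omega$, whose knowledge sets $K_t(r)$ are nonempty and
pairwise distinct.
\end{lemma}

These knowledge sets form a semialgebraic family. Applying
Lemma~\ref{lem:param} with $k=\lfloor(t-n_0)/n_1\rfloor$ gives
Theorem~\ref{th:main}(2).

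\section{The Criterion at Work}

\subsection{Application to Classes of Specifications}

\subsubsection{Noisy inputs.}
Suppose that only inputs are sensed and that there are no equational
assumptions. Homogeneous runs then satisfy $\vx^t=A\vx^{t-1}+B\mathbf{u}^t$,
where $\mathbf{u}^t$ is the input vector. Every subspace in $\Orb$ is spanned
by vectors $A^kb$ with $b$ a column of $B$, and the span of each single such
vector is in $\Orb$. Hence we obtain:

\begin{corollary}
Such a linear specification has a perfect constant-memory monitor if and only
if the vectors $A^kb$ lie on finitely many lines through the origin.
\end{corollary}

In this class, therefore, whenever merging collinear noise terms
as in~\cite{rlola} does not bound the memory, no exact method achieves even
sublinear memory.

\subsubsection{Flow networks.}
A \emph{flow network} has one input for each flow and one output for each
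buffer. Each flow leaves at most one buffer and enters at most one buffer. The
level of a buffer is its previous level plus its inflows minus its outflows.
Any levels may be sensed, and the assumptions are bounds.
Example~\ref{ex:buffers} without the leak is of this kind.

\begin{corollary}\label{cor:tu}
A linear specification has a perfect constant-memory monitor if, for every
$t$, the coefficient matrix of the equations~\eqref{eq:run} up to time $t$ is
totally unimodular. In particular, this holds for every flow network.
\end{corollary}

\subsubsection{Families of linear forms.}
It is asked in~\cite{kls} which further theories guarantee perfect monitoring
with constant memory. We answer this for theories of interval constraints on
linear forms. Let $\Gamma$ be a set of rational linear forms. A
\emph{$\Gamma$-specification} is a linear specification without equational
assumptions in which every output is sensed and applies a form of $\Gamma$ to
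current or previous input values. Arguments may be repeated.

\begin{corollary}\label{cor:oct}
All $\Gamma$-specifications have perfect constant-memory monitors if and only
if every form in $\Gamma$ is a multiple of $x$, $x+y$ or $x-y$ for some
variables $x,y$. Otherwise, some $\Gamma$-specification needs linear memory.
\end{corollary}

Thus a condition on the permitted forms alone cannot go beyond octagons. Flow
networks use longer sums, and they are tractable because of the way their
equations fit together.

\subsection{Conditionals}

The mixed fragment of~\cite{kls} also supports if-then-else expressions. The
last two parts of Theorem~\ref{th:main} do not extend that far.

\begin{proposition}\label{prop:ite}
Allow Boolean streams, comparisons and $\ite$ in definitions.
\begin{enumerate}
\item There is a specification for which the optimal worst-case memory of a
perfect monitor is $\Theta(\sqrt t)$, when its Boolean input is read exactly
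and its real input is read as an interval.
\item It is undecidable whether a perfect constant-memory monitor exists.
\end{enumerate}
\end{proposition}

\section{Conclusion}

For linear specifications under interval readings, we have replaced the
sufficient condition of~\cite{kls} by an exact and decidable one, and we have
shown that the optimal worst-case memory is either constant or linear. Several
questions remain. (1)~We give no complexity bound for the decision procedure,
and we have not implemented it. (2)~The lower bound lets the interval widths
vary on all sensed streams, including those that carry bounds. Sensors of
fixed precision may need less memory. (3)~The lower bound also uses that
initial values are known and that all inputs are sensed. Without these
conditions we only have the upper bound of Proposition~\ref{prop:facets}.

\appendix

\section{Missing Proofs}

\subsection{Proof of Proposition~\ref{prop:facets}}

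Assume $K_t\ne\emptyset$. Let $\Pi$ be the polyhedron of runs up to time $t$
that respect the readings and bounds, and let $\pi$ map a run to its last
vector, so that $K_t=\pi(\Pi)$. For a facet $F$ of $K_t$, the set
$F'=\Pi\cap\pi^{-1}(F)$ is a face of $\Pi$ with $\pi(F')=F$. The affine hull
of $F'$ is defined by~\eqref{eq:run} together with the inequalities that are
tight on all of $F'$, read as equations. Each of these fixes one sensed stream
at one instant. Let $a_s$ be the set of streams fixed at instant $s$. Then the
affine hull of $F$ is a translate of $0\cdot a_0\cdots a_t\in\Orb_t$. At most
two facets of a polyhedron have affine hulls that are translates of the same
subspace. So $K_t$ has at most $2|\Orb_t|$ facets, and its affine hull needs
at most $m$ equations. \qed

\subsection{Linear Relations and Their Groups}\label{app:tools}

This subsection collects the tools for Lemmas~\ref{lem:witness}
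and~\ref{lem:pump}. For a word $w$, let $\dom w$ be the domain of $R_w$, and
put
\[
\ker w=\{\vx\mid(\vx,0)\in R_w\},\qquad \im w=\Real^m\cdot w,\qquad
\ind w=0\cdot w.
\]
The relation $R_w$ induces an isomorphism from $\dom w/\ker w$ to
$\im w/\ind w$. The common dimension is the \emph{rank} $\rk w$. We have
\[
\dom uv\subseteq\dom u,\quad \ker uv\supseteq\ker u,\quad
\im uv\subseteq\im v,\quad \ind uv\supseteq\ind v.
\]
Hence the rank of a word is at most the rank of each of its factors. Moreover,
$\rk uv=\rk v$ implies $\im uv=\im v$ and $\ind uv=\ind v$.

Fix a word $g$ and put $W_g=\im g/\ind g$. Call a subset of $\im g$
\emph{saturated} if it is a union of cosets of $\ind g$. Each word $v$ defines
a linear relation on $W_g$,
\[
[v]_g=\{(\vx+\ind g,\ \vx'+\ind g)\mid \vx\in\im g,\ (\vx,\vx')\in R_{vg}\}.
\]
If $K$ is saturated, then so is $K\cdot vg$, and
\begin{equation}\label{eq:sat}
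(K\cdot vg)/\ind g=[v]_g(K/\ind g).
\end{equation}
If $\rk gvg=\rk g$, then $[v]_g$ \emph{is an invertible linear map}. Indeed,
\eqref{eq:sat} gives $[v]_g(0)=0$ and $[v]_g(W_g)=W_g$. So $[v]_g$ is a linear
map from a subspace of $W_g$ onto $W_g$, and comparing dimensions proves the
claim.

All these spaces and maps are rational, that is, defined over $\mathbb{Q}$.
For a monoid $S\subseteq\GL(W)$ of invertible maps of a real vector space $W$,
let $G$ be its Zariski closure in $\GL(W)$. We use the following standard
facts. The closure $G$ is a monoid. It is a group, because for $f\in G$ the
descending chain of closed sets $f^kG$ stabilizes. Being a closed subgroup of
$\GL(W)$, it is a Lie group, and being semialgebraic, it has finitely many
connected components~\cite{bcr}. Its identity component $G^\circ$, in the
Euclidean topology, is thus a normal subgroup of finite index. It is generated
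by the exponentials of the elements of the Lie algebra.

\begin{lemma}\label{lem:group}
Let $W$ be a rational space of dimension at most $m$, and let $X$ be a
rational subspace.
\begin{enumerate}
\item If $X$ has a finite orbit under a rational $f\in\GL(W)$, then $f^NX=X$.
\item Let $S\subseteq\GL(W)$ be a monoid of rational maps and let $h\in S$.
Suppose that $X$ has a finite orbit under each map in $hS$, or under each map
in $Sh$. Then $X$ is invariant under $G^\circ$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Let $p$ be the exterior product of a rational basis of $X$. Let $A$ be the
map induced by $f$ on the corresponding exterior power of $W$, whose dimension
is at most $2^m$. Then $f^qX=X$ if and only if $A^qp$ is a multiple of $p$. By
hypothesis, the minimal polynomial $\mu$ of $p$ under $A$ divides
$\lambda^q-\nu$ for some $q\ge1$ and $\nu\ne0$. So the roots of $\mu$ are
simple, and their ratios are roots of unity of degree at most $4^m$ over
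$\mathbb{Q}$. A root of unity of order $e$ has degree
$\varphi(e)\ge\sqrt{e/2}$. Hence these orders are at most $2\cdot16^m$ and
divide $N$. All roots of $\mu$ therefore have the same $N$-th power $\nu'$.
Thus $\mu$ divides $\lambda^N-\nu'$, and $A^Np=\nu'p$.

(2) By (1), the Zariski closed set $\{f\in\GL(W)\mid f^NX=X\}$ contains $hS$
or $Sh$. It therefore contains $hG=Gh=G$. For $D$ in the Lie algebra of $G$,
the map $\exp D=(\exp(D/N))^N$ then leaves $X$ invariant, and these maps
generate $G^\circ$. \qed
\end{proof}

\subsection{Proof of Lemma~\ref{lem:witness}}

\paragraph{Repeating one word.}
The chains $\im w^k$ and $\ind w^k$ are monotone, and each is constant from
its first repetition on. So both are constant from $k=m$ on. For $g=w^m$, all
positive powers of $g$ thus have the same rank, and $T=[\varepsilon]_g$ is
invertible, where $\varepsilon$ is the empty word. Put
$X=(0\cdot ug)/\ind g$. By~\eqref{eq:sat},
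$(0\cdot ug^{k+1})/\ind g=T^kX$. The sequence $0\cdot uw^k$ is obtained by
iterating a map on subspaces, so it takes finitely many values if and only if
its subsequence $0\cdot ug^{k+1}$ does. By Lemma~\ref{lem:group}(1), this
happens if and only if $T^NX=X$. This proves the first statement.

\paragraph{The whole orbit.}
If such words exist, then $\Orb$ is infinite. Conversely, assume that
$\{U\cdot w^k\mid k\ge0\}$ is finite for all $U\in\Orb$ and all words $w$. We
show that $\Orb$ is finite.

Call two words \emph{equivalent} if they act in the same way on $\Orb$. Call a
word \emph{reduced} if no shorter word is equivalent to it. Equivalence is a
congruence, so factors of reduced words are reduced. We show by downward
induction on $r$ that there is an integer $\ell_r\ge1$ such that all reduced
words of rank at least $r$ are shorter than $\ell_r$. The case $r=0$ finishes
the proof. For $r=m+1$ there are no such words.

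Let $\ell_{r+1}$ be given, and let $g$ be a word of length $\ell_{r+1}$. Let
$S_g\subseteq\GL(W_g)$ be the monoid generated by the maps $[v]_g$ with
$\rk gvg=\rk g$. Let $G_g$ be its closure and $\iota_g$ the index of
$G_g^\circ$ in $G_g$. By~\eqref{eq:sat}, each element of $S_g$ acts on
saturated subspaces as some word does. So for $U\in\Orb$, the subspace
$X_U=(U\cdot g)/\ind g$ has a finite orbit under each element of $S_g$. By
Lemma~\ref{lem:group}(2) with $h=\id$, every $X_U$ is invariant under
$G_g^\circ$.

Now cut a reduced word of rank at least $r$ into blocks of length $\ell_{r+1}$
and a shorter remainder. By induction, each block has rank exactly $r$, and
hence so has every factor that contains a block. Suppose that a block $g$
occurs more than $n=\iota_g$ times. Then there is a factor
$gv_1gv_2\cdots v_ng$, and the maps $f_i=[v_i]_g\circ\dots\circ[v_1]_g$,
$0\le i\le n$, belong to $S_g$. For some $i<j$ we have
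$f_iG_g^\circ=f_jG_g^\circ$, and so $f_iX_U=f_jX_U$ for all $U\in\Orb$. This
says that $gv_1\cdots v_jg$ is equivalent to its proper prefix
$gv_1\cdots v_ig$, which is $g$ if $i=0$. That contradicts reducedness. So the
word has at most $\sum_g\iota_g$ blocks, where $g$ ranges over the finitely
many words of length $\ell_{r+1}$. This gives $\ell_r$. \qed

\subsection{Proof of Lemma~\ref{lem:param}}

Replace the constants of a description by parameters $c\in\Real^p$. Up to
renaming variables, only countably many shapes $\Theta$ result. Fix a shape
with $p<k$. By quantifier elimination, the set
\[
\{(c,r)\in\Real^p\times\Omega\mid\Theta(c)\text{ describes }K(r)\}
\]
is semialgebraic. Since the sets $K(r)$ are distinct, it is the graph of a
partial function $c\mapsto r$. Semialgebraic maps do not increase
dimension~\cite[Sect.~2.8]{bcr}. So the image has dimension at most $p<k$ and
hence measure zero. Countably many null sets do not cover $\Omega$. \qed

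\subsection{Proof of Lemma~\ref{lem:pump}}

In Steps 1--5 we work with homogeneous runs and ignore the bounds. Step~6
removes this simplification. Let $z$ be the letter $Y$, which reads everything
exactly. Then $R_{z^n}\subseteq R_v$ for every word $v$ of length $n$. Also
$0\cdot z=0$, because all inputs are sensed and the outputs are determined by
the inputs and the previous values.

\paragraph{Step 1: Creating the moving subspace again.}
Take $u,w$ from Lemma~\ref{lem:witness}. Put $g=w^m$, $V=\ind g$ and
$U=0\cdot ug$. Then $V\subseteq U$ and $V\cdot g=V$, and the subspaces
$U\cdot g^k$ are pairwise distinct. Let $v=z^pug$, where $p\ge m$ is chosen so
that the length $n$ of $v$ equals $q|g|$ for an integer $q$. We claim that
\[
V\cdot v=U.
\]
Since $0\cdot v=U$, the left side contains $U$. For the converse, let
$\vx\in V$ and $(\vx,\vx')\in R_v$. The space $\dom z^{k+1}$ is the preimage
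of $\dom z^k$ under $R_z$, so the decreasing chain of these spaces is constant
from $k=m$ on. Hence $\vx\in\dom z^m=\dom z^n$. Choose $\vx''$ with
$(\vx,\vx'')\in R_{z^n}$. From $R_{z^n}\subseteq R_{g^q}$ we get
$\vx''\in V\cdot g^q=V\subseteq U$. From $R_{z^n}\subseteq R_v$ we get
$(0,\vx'-\vx'')\in R_v$, so $\vx'-\vx''\in U$. Thus $\vx'\in U$, as claimed.

We now have two words of length $n$ with different roles. The word $g^q$ gives
an invertible map $T=[g^q]_g$ of $W_g$. The word $v$ creates from zero the
subspace $X=[v]_g(0)=(U\cdot g)/V$. Since $T^kX=(U\cdot g^{1+k(q+1)})/V$, the
orbit of $X$ under $T$ is infinite.

\paragraph{Step 2: Rounds.}
A \emph{round} consists of $n$ instants with arbitrary readings, followed by
the readings of the word $g$. Let $E=\{1,\dots,n\}\times Y$. Let
$L\subseteq W_g\times\Real^E\times W_g$ be the rational subspace of all
triples $(\vx_0+V,\,y,\,\vx'+V)$ for which $\vx_0\in\im g$ and there are
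$\vx_1,\dots,\vx_n$ such that
\begin{itemize}
\item $P\vx_{s-1}+Q\vx_s=0$ for $1\le s\le n$, and $(\vx_n,\vx')\in R_g$;
\item $y$ lists the sensed coordinates of $\vx_1,\dots,\vx_n$.
\end{itemize}
We identify saturated knowledge sets with subsets of $W_g$. A round whose
first $n$ readings form the box $I\subseteq\Real^E$ transforms
$Z\subseteq W_g$ into
\[
L_I(Z)=\{\xi'\mid(\xi,y,\xi')\in L\text{ for some }\xi\in Z,\ y\in I\}.
\]
A word of length $n$ is the same as a subset $a\subseteq E$. Its box is
$\{y\mid y_a=0\}$, and we write $L_a$ for the resulting relation, which is
$[a]_g$.

The chain $L_\emptyset^k(0)$ increases and reaches its limit $W$ by $k=m$. For
every box $I$ we have $L_I(W)\subseteq L_\emptyset(W)=W$. In particular
$X\subseteq W$ and $TW=W$. From now on we restrict $L$ to $\xi\in W$.

\paragraph{Step 3: Frames.}
Suppose that $J\subseteq E$ is such that $(\xi,y,\xi')\mapsto(\xi,y_J)$ is an
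isomorphism from $L$ to $W\times\Real^J$. Then $L$ is given by equations
\begin{equation}\label{eq:frame}
\xi'=T_J\xi+\sum_{j\in J}y_jb_j,\qquad
y_i=c_i(\xi)+\sum_{j\in J}d_{ij}y_j\quad(i\in E\setminus J),
\end{equation}
where the map $T_J$, the vectors $b_j\in W$, the linear forms $c_i$ on $W$ and
the numbers $d_{ij}$ are rational. We call $J$ a \emph{frame} if, in addition,
$T_J$ is invertible.

There is a frame with $T_J=T$. To see this, let $a\subseteq E$ be the word
$g^q$, so that $L_a$ is the graph of $T$. Regard the coordinates of $\xi$ and
$y$ as linear forms on $L$. Choose $J_0\subseteq a$ such that the forms $y_j$,
$j\in J_0$, are a basis of the span of the forms $y_j$, $j\in a$. Every
$\xi\in W$ occurs in $L$ together with $y_a=0$, so the coordinates of
$(\xi,y_{J_0})$ are independent. The coordinates of $(\xi,y)$ span the dual of
$L$, because $\xi=0$ and $y=0$ imply $\xi'=T0=0$. Hence $J_0$ extends to a set
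$J$ for which the coordinates of $(\xi,y_J)$ are a basis. As $y_J=0$ implies
$y_a=0$, we have $T_J=T$.

Let $S\subseteq\GL(W)$ be the monoid generated by the maps $T_J$ of all
frames, and let $G$ be its closure. For each $f\in S$, some fixed sequence of
rounds transforms every $Z\subseteq W$ into $fZ$.

\paragraph{Step 4: Some noise direction or some cut moves.}
We claim that in some frame there is a vector $b_j\ne0$ whose line is not
$G^\circ$-invariant, or a form $c_i\ne0$ whose kernel is not
$G^\circ$-invariant. Suppose that this is false.

Consider a frame with $T_J=T$. Since $L_\emptyset(Z)=TZ+\spn\{b_j\mid j\in J\}$,
the vectors $T^kb_j$ span $W$. As $T$ normalizes $G^\circ$, each nonzero
$T^kb_j$ with $k\in\mathbb{Z}$ is a common eigenvector of $G^\circ$. Therefore
\[
W=\bigoplus_\chi W_\chi,
\]
where the $\chi$ are distinct real characters of $G^\circ$ and each
$h\in G^\circ$ acts on $W_\chi$ as the scalar $\chi(h)$. In particular, all
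elements of $G^\circ$ are diagonalizable.

For every frame with $T_J=T$, put $\beta_j=T^{-1}b_j$. A nonzero $\beta_j$
lies in a single $W_\chi$, and we give $j$ the \emph{color} $\chi$. A nonzero
$c_i$ has an invariant kernel, so $c_i\circ h$ is a multiple of $c_i$ for all
$h\in G^\circ$. Hence $c_i$ vanishes on all the spaces $W_\chi$ but one, and
we give $i$ that color. Indices whose vector or form is zero have no color.
The \emph{graph} of the frame is the bipartite graph on $E$ that joins
$i\notin J$ and $j\in J$ when $d_{ij}\ne0$.

We show that no path in such a graph joins two different colors. Otherwise,
choose a shortest such path $e_0,\dots,e_l$ over all frames with $T_J=T$. It
has no chords, and its inner vertices have no color. Write
$\{e_0,e_1\}=\{i,j\}$ with $j\in J$. Solving the equation of $i$
in~\eqref{eq:frame} for $y_j$ shows that $(\xi,y_{J'})$ are coordinates on $L$
for $J'=(J\setminus\{j\})\cup\{i\}$. For $j'\in J\setminus\{j\}$ and
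$i'\notin J\cup\{i\}$, the new data are
\begin{align*}
T_{J'}&=T\Bigl(\id-\frac{\beta_jc_i}{d_{ij}}\Bigr), &
T^{-1}b'_{j'}&=\beta_{j'}-\frac{d_{ij'}}{d_{ij}}\beta_j,\\
c'_{i'}&=c_{i'}-\frac{d_{i'j}}{d_{ij}}c_i, &
d'_{i'j'}&=d_{i'j'}-\frac{d_{i'j}d_{ij'}}{d_{ij}},
\end{align*}
where $\beta_jc_i$ is the map $\xi\mapsto c_i(\xi)\beta_j$.

Suppose $l=1$. Then $\beta_j$ and $c_i$ are nonzero and have different colors,
so $c_i(\beta_j)=0$. The map $D=\beta_jc_i/d_{ij}$ satisfies $D\ne0$ and
$D^2=0$. So $J'$ is a frame, and $\id-D=T^{-1}T_{J'}\in G$. Some power
$(\id-D)^k=\id-kD$ with $k\ge1$ lies in $G^\circ$. It is not diagonalizable, a
contradiction.

Suppose $l\ge2$. Then $e_1$ has no color, so $\beta_jc_i=0$ and $J'$ is a
frame with $T_{J'}=T$. None of $e_2,\dots,e_l$ is adjacent to $e_0$, and only
$e_2$ among them is adjacent to $e_1$. By the formulas above, the edges among
$e_2,\dots,e_l$ do not change, and neither do the vectors and forms of
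$e_3,\dots,e_l$. The vector or form of $e_2$ changes by a nonzero multiple of
that of $e_0$. If $l=2$, it now has nonzero parts of two different colors,
which is impossible in the frame $J'$. If $l>2$, it was zero and now has the
color of $e_0$. Then $e_2,\dots,e_l$ is a shorter path between different
colors, again a contradiction.

Thus each connected component of the graph carries at most one color.
By~\eqref{eq:frame} with $\xi=0$, the space $T^{-1}X=T^{-1}L_v(0)$ consists of
the sums $\sum_{j\in J}y_j\beta_j$ over all $y\in\Real^E$ with
\[
y_v=0\qquad\text{and}\qquad y_i=\sum_{j\in J}d_{ij}y_j\quad(i\notin J).
\]
Each of these conditions involves a single component. So $T^{-1}X$ is a sum of
subspaces, one for each component, and each of them lies in a single $W_\chi$.
It is therefore $G^\circ$-invariant. Some positive power of $T$ lies in
$G^\circ$, so $X$ has a finite orbit under $T$. This contradicts Step~1 and
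proves the claim.

\paragraph{Step 5: Writing $k$ parameters.}
The trace starts with any number of letters $z$, followed by $g$. The
knowledge set is then $V$, that is, $Z=\{0\}$. We continue with $k$
\emph{phases}, numbered $k,\dots,1$ in order of time. Phase $s$ uses a
parameter $r_s>0$. Let $J$ be a frame given by Step~4.

\emph{Noise.} Suppose that the line of $b_j$ is not $G^\circ$-invariant. By
Lemma~\ref{lem:group}(2), there is $f\in S$ such that this line has an
infinite orbit under $H=T_Jf$. Phase $s$ first applies $f$. It then runs one
round with $|y_j|\le r_s$, with $y_{J\setminus\{j\}}=0$, and with all other
entries of $y$ missing. The phase transforms $Z$ into $HZ+[-r_s,r_s]b_j$. The
final set is
\[
Z(r)=\sum_{s=1}^k[-r_s,r_s]\,H^{s-1}b_j.
\]
Its support function is $\phi\mapsto\sum_sr_s|\phi(H^{s-1}b_j)|$. The vectors
$H^{s-1}b_j$ are pairwise nonparallel. So the functions
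$\phi\mapsto|\phi(H^{s-1}b_j)|$ fail to be differentiable on distinct
hyperplanes, and they are linearly independent. Hence $Z(r)$ determines $r$.
We take $\Omega=(1,2)^k$.

\emph{Cuts.} Suppose that the kernel of $c_i$ is not $G^\circ$-invariant. By
Lemma~\ref{lem:group}(2), there is $f\in S$ such that this kernel has an
infinite orbit under $H=fT_J$. Before the phases we run $m$ rounds with all of
$y$ missing, which gives $Z=W$. Phase $s$ runs one round with $y_J=0$, with
$|y_i|\le r_s$, and with all other entries missing. It then applies $f$. The
phase transforms $Z$ into $H(Z\cap\{|c_i|\le r_s\})$. The final set is
\[
Z(r)=\{\xi\in W\mid |\phi_s(\xi)|\le r_s\text{ for }1\le s\le k\},\qquad
\phi_s=c_i\circ H^{-s}.
\]
The forms $\phi_s$ have the distinct kernels $H^s\ker c_i$. Fix a Euclidean
norm on $W$, and let $p_s$ be the unit vector with $\phi_s(p_s)=\|\phi_s\|$.
Then $|\phi_{s'}(p_s)|<\|\phi_{s'}\|$ for $s'\ne s$. Let $\Omega$ be a
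sufficiently small open box around $(\|\phi_1\|,\dots,\|\phi_k\|)$. For
$r\in\Omega$, the ray through $p_s$ leaves $Z(r)$ exactly at
$(r_s/\|\phi_s\|)\,p_s$, a point of norm less than $2$. Hence the part of
$Z(r)$ in the ball of radius $2$ determines $r$.

In both cases the length of a phase does not depend on $k$. By choosing the
number of initial letters $z$, we can make the trace end at any time
$t\ge n_0+n_1k$, for suitable constants $n_0,n_1$. Let
$K(r)\subseteq\Real^m$ be the knowledge set, which is the preimage of $Z(r)$
in $\im g$. In both cases the sets $Z(r)$, $r\in\Omega$, already differ within
a fixed bounded subset of $W$. Choose a closed cube $C\subseteq\Real^m$ such
that the image of $C\cap\im g$ in $W_g$ covers this subset. Then the sets
$K(r)\cap C$ are pairwise distinct.

\paragraph{Step 6: Restoring constants and bounds.}
The set
$\{(r,\vx)\mid r\in\overline\Omega,\ \vx\in K(r)\cap C\}$ is a polytope. For
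each of its vertices, choose a homogeneous run that witnesses membership. Let
$\rho$ bound the absolute values of all entries of these finitely many runs.
By taking convex combinations, every point of the polytope has a witness with
entries in $[-\rho,\rho]$. So we may replace every missing value by the
interval $[-\rho,\rho]$ without changing $K(r)\cap C$. The resulting knowledge
sets $K'(r)$ are pairwise distinct, and they contain $0$.

Let $\bar\vx$ be a run that satisfies all bounds strictly. Multiply every
interval by $\delta>0$, and translate it by the corresponding entry of
$\bar\vx$. There are finitely many intervals, and they are bounded uniformly
in $r\in\Omega$. Since bounds concern only sensed streams, for small $\delta$
the readings imply the bounds. Runs are exactly the sums of $\bar\vx$ and a
homogeneous run. The knowledge sets are therefore
$K_t(r)=\bar\vx^t+\delta K'(r)$, which are nonempty and pairwise distinct.
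\qed

\subsection{Proof of Corollary~\ref{cor:tu}}

Setting variables to zero deletes columns, which preserves total
unimodularity. By Cramer's rule, the kernel of a totally unimodular matrix has
a basis with entries in $\{0,\pm1\}$. Projecting to the last instant shows
that every subspace in $\Orb$ is spanned by a subset of $\{0,\pm1\}^m$. So
$\Orb$ is finite.

For a flow network, write each equation as new level minus old level minus
inflows plus outflows. Every column then has at most one entry $1$, at most
one entry $-1$, and zeros elsewhere. Such matrices are totally
unimodular~\cite[Ch.~19]{schrijver}. \qed

\subsection{Proof of Corollary~\ref{cor:oct}}

Suppose that all forms have the stated shape. A word then imposes on the input
values only equations of the shapes $x=0$ and $x=\pm y$. Eliminating a
variable from such a system gives another such system. So there are finitely
many possible projections to the inputs of the last two instants. For nonempty
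$w$, the subspace $0\cdot w$ is the image of this projection under a fixed
linear map. Hence $\Orb$ is finite.

Otherwise, some form has two nonzero coefficients of different absolute value,
or at least three nonzero coefficients of the same absolute value. In the
latter case two of them have the same sign, and we use the same argument for
both. In either case we fill the unused arguments with the current value of an
input $o$ that is always read as $0$. This gives a form $\alpha x+\beta y$
with $\alpha\beta\ne0$ and $|\alpha|\ne|\beta|$. Take inputs $x,y,o$ and
outputs that, when $o=0$, equal
\[
\alpha x[\NOW]+\beta y[\NOW],\quad
\alpha x[\NOW]+\beta x[-1|0],\quad
\alpha y[-1|0]+\beta y[\NOW].
\]
Let the letter $a$ consist of $o$ and the first output, and let $a'$ consist
of $o$ and the other two outputs. Then $0\cdot a(a')^k$ projects to the line
of slope $-(\alpha/\beta)^{2k+1}$ in the $(x,y)$-plane. So $\Orb$ is infinite,
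and Theorem~\ref{th:main}(2) applies. \qed

\subsection{Proof of Proposition~\ref{prop:ite}}

(1) Take a Boolean input $b$, a real input $i$ and the following outputs,
where we omit $[\NOW]$:
\begin{align*}
p&:=\ite(b,\,i,\,p[-1|0]), & x&:=x[-1|0]+\ite(b,\,p[-1|0],\,0),\\
q&:=\ite(b,\,0,\,q[-1|0]+p[-1|0]), & y&:=y[-1|0]+\ite(b,\,q[-1|0],\,0).
\end{align*}
If $b$ holds at time $s$ and next at time $s+k+1$, then $i^s\,(1,k)$ is added
to $(x,y)$. The real part of $K_t$ is thus a Minkowski sum of intervals on
lines through the origin. There is one line for each gap length $k$ that has
occurred, and there are at most two more, for the pending value of $p$ and the
current input. Only $O(\sqrt t)$ distinct gap lengths fit into $t+1$ instants.
So a monitor that merges intervals on the same line is perfect and has size
$O(\sqrt t)$.

Conversely, use the gap lengths $0,\dots,n-1$ with $n=\Theta(\sqrt t)$. Read
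$|i|\le r_k$ at the start of gap $k$, and $i=0$ at all other instants. The
projection of $K_t$ to $(x,y)$ is $\sum_k[-r_k,r_k]\,(1,k)$. It determines
$r\in(1,2)^n$, as in the noise case of Step~5. By Lemma~\ref{lem:param}, some
$r$ requires size at least $n$.

(2) With comparisons and $\ite$, output streams can simulate a two-counter
machine from empty counters without using any input. Let the Boolean stream $h$
state that the machine has halted. Add a sensed input $i$ and
\[
x:=\ite(h,\,x[-1|0]+i,\,0),\qquad y:=\ite(h,\,2\,y[-1|0]+i,\,0).
\]
If the machine never halts, all outputs are always known exactly, and constant
memory suffices. If it halts, then $x$ and $y$ behave from then on as in
Example~\ref{ex:noise}. By Example~\ref{ex:two} and Lemma~\ref{lem:param}, the
memory of every perfect monitor is then unbounded. Since halting of
two-counter machines is undecidable, so is our problem. \qed

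\end{document}
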